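\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
\textbf{On the Eigenvalues of Covariance Matrices with Colliding Spikes\\ and Degenerate Kurtosis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $n$ samples of a vector whose principal component scores are independent and satisfy a uniform integrability condition on their fourth moments. The dimension $N$ and the population eigenvalues $l_1\ge\dots\ge l_N>0$ are arbitrary. For an index $\nu$, put $d_k=\sqrt n(1-l_\nu/l_k)$, and suppose that $\sum_k d_k^{-2}$ stays below $1-\epsilon$ once boundedly many terms are deleted. We prove that $\sqrt n(\hat l_\nu/l_\nu-1)$ and the $\nu$th eigenvalue of $\diag(d_k)+W$ are at vanishing Kolmogorov distance. Here $W$ is a Gaussian Wigner matrix whose diagonal variances are the fourth moments of the scores minus one. The constant one in the hypothesis is the Baik--Ben Arous--P\'ech\'e threshold and cannot be increased. No eigengap is assumed, and the fourth moments may equal one, in which case the fluctuations can be far smaller than $n^{-1/2}$ and are still resolved. When all the other $|d_k|$ diverge, the law is an explicit sum of a normal variable and weighted chi-squares. In that regime we give both a deterministic and an empirical centering, and determine exactly when the fluctuations are asymptotically normal.
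\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis replaces the eigenvalues $l_k$ of a covariance matrix $\Sigma\in\mathbb R^{N\times N}$ by the eigenvalues $\hat l_k$ of a sample covariance matrix built from $n$ observations. For fixed $N$ the resulting error is well understood. Anderson~\cite{And} showed that the sample eigenvalues attached to a repeated population eigenvalue fluctuate like the spectrum of a Gaussian symmetric matrix. Lawley~\cite{Law} found the leading relative bias $n^{-1}\sum_{k\ne\nu}l_k/(l_\nu-l_k)$ of a simple one.

When $N/n\to\gamma\in(0,\infty)$, the standard setting is Johnstone's spiked model~\cite{Joh}, in which all but $M$ of the $l_k$ equal one. A large spike is visible in the sample spectrum only if it exceeds $1+\sqrt\gamma$ \cite{BBP,BaS}. Above this threshold, Paul~\cite{Pau} and Bai and Yao~\cite{BY1} obtained its fluctuations. Later work allowed general bulks, correlation matrices and divergent spikes \cite{BY2,WF,ZZPZ,YZ}. Three restrictions recur in this literature.

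1. \textit{The number of spikes.} Cai, Han and Pan~\cite{CHP} treat $M=o(n^{1/6})$ divergent spikes. Diaconu~\cite{Dia}, whose paper is our starting point, reaches $\log(n/M)\gg\sqrt{\log n}$ with a centering defined as the root of a polynomial, and $M=o(n^{2/3})$ with an empirical centering. The expansions of Jirak and Wahl~\cite{JW} apply to general spectra, provided a relative rank is small compared with $\sqrt n$.

2. \textit{Separation.} Distinct spikes are usually required to have ratios bounded away from one. Collisions on the scale $n^{-1/2}$ have been analyzed for boundedly many outliers, by Knowles and Yin~\cite{KY} for deformed Wigner matrices, and by Dinh, Le and Ho~\cite{DLH} for covariance matrices of effective rank $o(n)$ under eighth moment conditions.

3. \textit{Nondegeneracy.} The CLTs for divergent spikes have variance $\E z^4-1$, where $z$ is a standardized score. They do not identify the fluctuations when this number vanishes or tends to zero, a case explicitly set aside in~\cite{Dia}. It is the case of binary signals, and of a balanced mixture of two distant clusters.

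We show that one statement covers all of these situations. Anderson's description by a Gaussian matrix holds in every dimension, up to the phase transition, provided the population eigenvalues enter it through the numbers $\sqrt n(1-l_\nu/l_k)$. The Gaussian matrix then reproduces the high-dimensional bias, the interaction with neighboring eigenvalues, and the smaller, generally non-normal fluctuations that remain when $\E z^4=1$. The matrices themselves need not be close. Even for Gaussian data with $\Sigma=I$, closeness in total variation requires $N^3=o(n)$ \cite{BDER,JL}, whereas our theorem does not restrict $N$.

\subsection{Model and Inertia Representation}

All the objects below may depend on $n$. The constants $K,\tau>0$ and $\epsilon\in(0,1)$ do not.

\medskip
\noindent $A1.$ $\Sigma=U\diag(l_1,\dots,l_N)U^T$, with $U$ orthogonal, $N\ge2$ and $l_1\ge\dots\ge l_N>0$.

\noindent $A2.$ The data matrix is $U\diag(\sqrt{l_1},\dots,\sqrt{l_N})Z$, where $Z=(z_{ki})\in\mathbb R^{N\times n}$ has independent entries. The entries of row $k$ have a common law with mean zero, variance one, and $\delta_k:=\E z_{k1}^4-1\in[0,K]$.

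\noindent $A3.$ The variables $(z_{k1}^2-1)^2/\delta_k$, read as zero if $\delta_k=0$, are uniformly integrable over all $k$ and $n$.
\medskip

Condition $A3$ holds whenever the rows use finitely many fixed laws with four moments, symmetric signs included. It also holds in the model of~\cite{Dia}. Let $\hat l_1\ge\hat l_2\ge\dots$ be the eigenvalues of the sample covariance matrix, completed by zeros if necessary. Given an index $\nu$, put
\[
\xi_k=\sqrt n\Big(\frac{\hat l_k}{l_\nu}-1\Big),\qquad d_k=\sqrt n\Big(1-\frac{l_\nu}{l_k}\Big),\qquad \alpha_k=-\frac1{d_k}=\frac{l_k}{\sqrt n\,(l_\nu-l_k)},
\]
the last when $d_k\ne0$. Our only condition on the spectrum is
\[
A4.\qquad \sum_{k=1}^N\frac1{d_k^2+\tau^2}\le1-\epsilon .
\]
Up to a change of constants, $A4$ says that $\sum d_k^{-2}\le1-\epsilon$ after boundedly many indices are deleted. For one fixed spike $l>1$ with $N/n\to\gamma$, it says that $l>1+\sqrt\gamma$.

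In the proofs we rescale so that $l_\nu=1$. Write $z_k\in\mathbb R^n$ for the rows of $Z$, viewed as columns. For a set of indices $F$, let
\[
B_F=\frac1n\sum_{k\in F}l_kz_kz_k^T,\qquad x_F=1+\frac1{\sqrt n}\sum_{k\in F}\alpha_k ,
\]
the latter when no $d_k$, $k\in F$, vanishes. The positive $\hat l_k$ are the positive eigenvalues of $B_{\{1,\dots,N\}}$. Let $\cN(x;B)$ count the eigenvalues of $B$ greater than $x$, and let $n_+$ count positive eigenvalues.

Let $J$ be disjoint from $F$, let $Z_J$ have columns $z_k$, $k\in J$, and let $D_J=\diag(d_k)_{k\in J}$. If $x$ is not an eigenvalue of $B_F$, then
\begin{equation}\label{inertia}
\begin{gathered}
\cN(x;B_{F\cup J})=\cN(x;B_F)+n_+\big(\cS_{J,F}(x)\big),\\
\cS_{J,F}(x):=\frac{Z_J^T(x-B_F)^{-1}Z_J-nI}{\sqrt n}+D_J .
\end{gathered}
\end{equation}
To see this, count the negative eigenvalues of
$\left(\begin{smallmatrix}x-B_F&Z_J\\ Z_J^T&n\diag(1/l_k)\end{smallmatrix}\right)$
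using each of its two Schur complements. Also, if $G=(x-B)^{-1}$ and $|u|\,\|G\|<\sqrt n$, then
\begin{equation}\label{shift}
G(u):=\Big(x+\frac u{\sqrt n}-B\Big)^{-1}=G\Big(I+\frac{uG}{\sqrt n}\Big)^{-1}=G-\frac u{\sqrt n}\,G\,G(u),
\end{equation}
and $G(u)$ has the same inertia as $G$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms, and $\lambda_k(\cdot)$ for the $k$th largest eigenvalue. The letter $C$ denotes constants depending only on the bounds in $A2$--$A4$. The variables $g_0,g_1,\dots$ are independent standard normals. Finally, $A_n\simeq A_n'$ means that the distribution functions of these two random variables, or vectors, are uniformly close as $n\to\infty$.

\section{Discussion of Results}

Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, with $\Var W_{jk}=1$ for $j<k$ and $\Var W_{kk}=\delta_k$.

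\begin{theorem}\label{T1}
Suppose $A1$--$A4$ hold. Let $H=\diag(d_1,\dots,d_N)+W$ and $\mathcal I=\{k:|d_k|\le\tau\}$, a set of bounded size containing $\nu$. Then
\[
(\xi_k)_{k\in\mathcal I}\ \simeq\ \big(\lambda_k(H)\big)_{k\in\mathcal I}.
\]
In particular,
\[
\sup_{t\in\mathbb R}\Big|\P\Big(\sqrt n\Big(\frac{\hat l_\nu}{l_\nu}-1\Big)\le t\Big)-\P\big(\lambda_\nu(H)\le t\big)\Big|\longrightarrow0 .
\]
\end{theorem}

The statement has no centering and no normalization to choose. Both sides may have diverging means and variances that vanish at any rate. Since the Kolmogorov distance is invariant under affine maps, the theorem compares them on their true scale.

Condition $A4$ allows multiple eigenvalues, and also infinitely many interacting neighbors in the limit. For instance, let $l_k=k^{-b}$ with $b>1/2$. Then $|d_k|\ge c\sqrt n\,|k-\nu|/\nu$ for $k\le2\nu$, and $\sum_{k>2\nu}d_k^{-2}=O(\nu/n)$. Hence Theorem~\ref{T1} applies to every $\nu=O(\sqrt n)$, whatever $N$ is.

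\subsection{Oracle and Statistical Limit Laws}

When $l_\nu$ has no neighbor at relative distance $O(n^{-1/2})$, the law is explicit. Put
\[
\psi=\sum_{k\ne\nu}\alpha_k,\qquad \kappa=\sum_{k\ne\nu}\alpha_k^2,\qquad \rho^2=\delta_\nu+\kappa,\qquad 
\Xi=\sqrt{\delta_\nu}\,g_0+\frac1{\sqrt{1-\kappa}}\sum_{k\ne\nu}\alpha_k(g_k^2-1).
\]

\begin{theorem}\label{T2}
Suppose $A1$--$A3$ hold, $l_\nu$ is simple, $\max_{k\ne\nu}|\alpha_k|\to0$, and $\kappa\le1-\epsilon$. Then
\[
\xi_\nu\simeq\psi+(1-\kappa)\,\Xi .
\]
If moreover $\kappa\to0$, then
\begin{equation}\label{chaos}
n\Big(\frac{\hat l_\nu}{l_\nu}-1\Big)\simeq\sqrt{n\delta_\nu}\;g_0+\sum_{k\ne\nu}\frac{l_k}{l_\nu-l_k}\,g_k^2 .
\end{equation}
Under the assumptions of the first sentence, some deterministic affine normalization of $\hat l_\nu$ converges to $N(0,1)$ if and only if $\max_{k\ne\nu}|\alpha_k|/\rho\to0$.
\end{theorem}

In the setting of~\cite{Dia}, where $N\asymp n$ and $l_\nu\to\infty$ has relative gaps bounded below, one has $\kappa=O(M/n+l_\nu^{-2})$. So \eqref{chaos} holds for all $M=o(n)$, at any rate of divergence and with no lower bound on $\delta_\nu$. Its centering is Lawley's sum. If $\delta_\nu$ is bounded below, the first term dominates the fluctuations and the usual CLT results.

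The empirical centering extends as well. Define $\tilde l_\nu$ as a harmonic mean of signed gaps:
\[
\frac1{\tilde l_\nu}=\frac1{n-1}\sum_{1\le j\le n,\ j\ne\nu}\frac1{\hat l_\nu-\hat l_j}.
\]
This is a variant of the corrections in \cite{Mes,BD,Dia}, and it requires no estimate of the number of spikes.

\begin{theorem}\label{T3}
Under the assumptions in the first sentence of Theorem~\ref{T2}, $\tilde l_\nu$ is well defined with probability tending to one, and
\[
\sqrt n\Big(\frac{\tilde l_\nu}{l_\nu}-1\Big)\simeq\Xi .
\]
\end{theorem}

\subsection{Degenerate Kurtosis}

The following cases show what replaces the CLT at scale $n^{-1/2}$ when $\delta_\nu\to0$.

\begin{cor}\label{C1}
$(a)$ Let the entries of $Z$ be symmetric signs, $l_1=l\to\infty$ at any rate, $l_2=\dots=l_N=1$, and $N/n\to\gamma\in(0,\infty)$. Then
\[
\sqrt n\Big(\hat l_1-l-\frac{N-1}n\cdot\frac l{l-1}\Big)\Rightarrow N(0,2\gamma).
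\]

$(b)$ Let each observation be $\sum_{k\le M}\sqrt{l_k-1}\,s_ku_k+w$, with $M$ fixed, orthonormal $u_k$, independent symmetric signs $s_k$, and independent noise $w\sim N(0,I_N)$. Suppose $N/n\to\gamma\in(0,\infty)$ and $l_k/n\to c_k$, where $c_1>\dots>c_M>0$. Then, for $\nu\le M$,
\[
\hat l_\nu-l_\nu\Rightarrow\gamma+2\sqrt{c_\nu}\,g_0+\sum_{k\le M,\ k\ne\nu}\frac{c_\nu c_k}{c_\nu-c_k}\,g_k^2 .
\]

$(c)$ Let the entries of $Z$ be symmetric signs and $l_k=k^{-b}$ with $b>1/2$. Suppose $\nu\to\infty$, $\nu=o(\sqrt n)$ and $N\ge2\nu$. Then $b\sqrt n\,(\xi_\nu-\psi)/\nu$ converges to the law with characteristic function $(2\pi s/\sinh2\pi s)^{1/2}$.
\end{cor}

In $(a)$ the absolute fluctuation is of order $n^{-1/2}$, however large the spike is. In $(c)$ the limit does not depend on the exponent $b$. It is the convolution square root of a logistic law.

\subsection{The Threshold}

The number one in $A4$ cannot be replaced by a larger constant. Take Gaussian data with one spike $l\in(1,1+\sqrt\gamma)$ and $N/n\to\gamma\in(0,1)$. The sum in $A4$ tends to $\tau^{-2}+\gamma/(l-1)^2$, which can be made arbitrarily close to one. By~\cite{BaS}, $\hat l_1\to(1+\sqrt\gamma)^2$. On the other hand, $H/\sqrt n=(1-l)I+(l-1)e_1e_1^T+W/\sqrt n$ is a subcritical rank-one deformation of a GOE matrix, so its largest eigenvalue tends to $1-l+2\sqrt\gamma$ \cite{CDF}. Therefore
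\[
\frac{\xi_1-\lambda_1(H)}{\sqrt n}\xrightarrow{p}\frac{(1+\sqrt\gamma-l)^2}{l}>0,
\]
and the Kolmogorov distance tends to one.

This does not make $A4$ necessary for every individual spectrum. We do not treat the critical window $\epsilon\to0$, a growing number of neighbors within relative distance $O(n^{-1/2})$, rates of convergence, or eigenvectors.

\section{Core Ideas Behind the Proofs}

This section is informal. By \eqref{inertia}, the event $\{\hat l_k\le x\}$ is decided by the inertia of a small matrix, once the resolvent of the distant rows is understood. We build that resolvent one row at a time. When row $k$ is added, we move the evaluation point by $\alpha_k/\sqrt n$. The move cancels the mean effect of the row, so $X=(G-I)/\sqrt n$ is nearly a matrix martingale.

The quantity $f=\|X\|_F^2$ then increases by about $\alpha_k^2(1+f)^2$ at each step. It stays finite as long as $\sum\alpha_k^2<1$, which is the origin of the threshold. The error bounds for the increments of $X$ are proportional to the size of the $\alpha_k$, and this is what resolves arbitrarily small fluctuations.

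Following a moving point through rank-one updates is the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, used for sample covariance matrices by Srivastava and Vershynin~\cite{SV}. Here the point lies in an interior gap and follows a characteristic of the resolvent flow, as in~\cite{vSW}. The resulting eigenvalue count is a form of the exact separation of Bai and Silverstein~\cite{BS}.

The limits we obtain depend on the model only through the $d_k$ and $\delta_k$. The matrix $H$ is itself a limit of sample covariance models with the same $d_k$ and $\delta_k$ and more samples. It therefore needs no separate analysis.

Section~\ref{S4} contains the resolvent estimate. Section~\ref{S5} proves Theorems~\ref{T2} and~\ref{T3} and Corollary~\ref{C1}, and Section~\ref{S6} proves Theorem~\ref{T1}. Three auxiliary lemmas are in Section~\ref{S7}, and the classical results we use are stated in the appendix.

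\section{The Resolvent at a Moving Point}\label{S4}

Take a set $F$ of rows with $l_k\ne1$ and list it in any order. In this section only, relabel it $1,\dots,p$, and put
\[
\kappa_k=\sum_{j\le k}\alpha_j^2,\quad x_k=x_{\{1,\dots,k\}},\quad B_k=B_{\{1,\dots,k\}},\quad G_k=(x_k-B_k)^{-1},\quad X_k=\frac{G_k-I}{\sqrt n}.
\]
Thus $G_0=I$ and $X_0=0$. We use the Hilbert norm $\|A\|_*^2=\|A\|_F^2+(\tr A)^2$, which satisfies $\|A\|_*\le\sqrt2\|A\|_1$.

\begin{prop}\label{P1}
Assume $A2$, $A3$ and $\kappa_p\le1-\epsilon$. For every $\theta\in(0,1)$ there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\max_k|\alpha_k|\le\eta$, there is an event $\Omega$, determined by the rows in $F$, with $\P(\Omega)\ge1-\theta$, on which for every $k\le p$ the matrix $G_k$ exists, $\cN(x_k;B_k)=\#\{j\le k:l_j>1\}$, and
\begin{equation}\label{bounds}
\|X_k\|_4+|\tr X_k|+\|\diag X_k\|_F+\Big|\|X_k\|_F^2-\frac{\kappa_k}{1-\kappa_k}\Big|\le\theta .
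\end{equation}
Moreover, with $X^{\rm lin}=n^{-1}\sum_{k\le p}\alpha_k(z_kz_k^T-I)$ and $C$ independent of $\theta$,
\begin{align}
\E\big[\|X_p-X_k\|_*;\Omega\big]&\le C\sqrt{\kappa_p-\kappa_k},\label{incr}\\
\E\big[\|X_p-X^{\rm lin}\|_*;\Omega\big]&\le C\sqrt{\kappa_p}\,\big(\sqrt\theta+\sqrt{\kappa_p}\big).\label{lin}
\end{align}
\end{prop}

Note that $x_k\ge\epsilon$. Indeed, a negative $\alpha_j$ has $|\alpha_j|\ge n^{-1/2}$, so $|\alpha_j|/\sqrt n\le\alpha_j^2$.

For the first part of the proposition, it suffices to consider sequences with $n\to\infty$ and $\eta=\max|\alpha_k|\to0$. We must show that the counts are correct with probability tending to one, and that the left side of \eqref{bounds} is $o_p(1)$ uniformly in $k$.

\subsection{One Step}

Consider step $k$, and write $\alpha=\alpha_k$, $z=z_k$, $G=G_{k-1}$ and $X=X_{k-1}$. Expectations are conditional on the earlier rows. Put $r=\tr X$, $f=\|X\|_F^2$ and $\Phi=\tr X^4$, and suppose that
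\begin{equation}\label{apriori}
f\le2/\epsilon,\qquad |r|\le1 .
\end{equation}
Then $\tr G^2/n=1+2r/\sqrt n+f\le C$. By \eqref{shift}, the matrix $\tilde G=(x_k-B_{k-1})^{-1}=G(\alpha)$ exists and has the inertia of $G$. Its eigenvalues are those of $G$ multiplied by $1+O(\eta)$. Define
\[
w=\frac{\tilde Gz}{\sqrt n},\qquad V=\E ww^T=\frac{\tilde G^2}n,\qquad v=\tr V,\qquad q=\frac{z^T\tilde Gz-\tr\tilde G}{\sqrt n},
\]
and
\[
\beta=\alpha\,\frac{z^T\tilde Gz-n}{\sqrt n}=\alpha\big(q+r+O(|\alpha|)\big).
\]
Since $n/l_k=n+\sqrt n/\alpha$, we have
\[
\frac{\det(x_k-B_k)}{\det(x_k-B_{k-1})}=\frac{l_k}{\sqrt n\,\alpha}(1-\beta).
\]
If $|\beta|<1$, the rank-one update therefore moves exactly one eigenvalue above $x_k$ when $l_k>1$, and none when $l_k<1$. The Sherman--Morrison formula gives the increment $\Delta=X_k-X_{k-1}$:
\begin{equation}\label{step}
\Delta=\frac{\alpha\,ww^T}{1-\beta}-\frac{\alpha\,G\tilde G}n=\alpha Y+R,\qquad Y=ww^T-V,\quad R=\frac{\alpha\beta}{1-\beta}\,ww^T-\frac{\alpha^2G\tilde G^2}{n^{3/2}} .
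\end{equation}
By Lemma~\ref{L1}, the variables $q^2$ and $|w|^4$ are uniformly integrable. In particular,
\begin{equation}\label{basic}
\E Y=0,\qquad \E\|Y\|_*^2\le C,\qquad \E\beta^2\le C\alpha^2,\qquad \E\big[\|R\|_1;|\beta|\le\tfrac12\big]\le C\alpha^2 .
\end{equation}

Call the step \emph{good} if $|\alpha|(|q|+|w|^2)\le b_n$, and \emph{bad} otherwise. Here $b_n\ge\eta$ tends to zero so slowly that, by uniform integrability,
\begin{equation}\label{bad}
\P(\text{bad})\le\frac{\alpha^2}{b_n^2}\,\E\Big[(|q|+|w|^2)^2;\ |q|+|w|^2>\frac{b_n}\eta\Big]=o(\alpha^2),
\end{equation}
uniformly under \eqref{apriori}. On a good step $|\beta|\le Cb_n\le1/2$.

Call step $k$ \emph{active} if all earlier steps were active and good, and \eqref{apriori} holds. Since $\sum\alpha_k^2\le1$, with probability tending to one every active step is good. It remains to bound the four quantities in \eqref{bounds} up to and including the last active step. Those bounds imply \eqref{apriori} after that step, so that all steps are active.

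\subsection{Stage I: The Operator Norm}

For symmetric matrices, expanding and applying the Cauchy--Schwarz inequality gives
\[
\tr(X+\Delta)^4\le\Phi+4\tr X^3\Delta+8\|X\Delta\|_F^2+3\tr\Delta^4 .
\]
The matrices $X,G,\tilde G$ commute, $\|X\|\le C$, and $V\preceq C(I/n+X^2)$. Hence $\tr X^2V\le C(1/n+\Phi)$. Lemma~\ref{L1} also gives $(\E|Xw|^4)^{1/2}\le C\tr X^2V$. On a good step, \eqref{step} yields
\begin{align*}
\|X\Delta\|_F^2&\le C\alpha^2\big(|w|^2|Xw|^2+\tr X^2V\big),\\
|\tr X^3R|&\le C|\alpha\beta|\,|Xw|^2+C\alpha^2\tr X^2V,\\
\tr\Delta^4&\le C\alpha^4(|w|^8+1)\le C\alpha^2b_n^2(|w|^4+1).
\end{align*}
The remaining term $\alpha\tr X^3Y$ is centered and has variance at most $C\alpha^2$. By \eqref{bad}, its expectation over the good event is $o(\alpha^2)$. Altogether,
\begin{equation}\label{super}
\E\big[\tr X_k^4;\ \text{good}\big]\le(1+C\alpha^2)\,\Phi+o(\alpha^2).
\end{equation}

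Let $\Phi_0^*=0$. Let $\Phi_k^*$ equal $\tr X_k^4$ after an active good step, zero after an active bad step, and $\Phi_{k-1}^*$ after an inactive step. By \eqref{super}, for a suitable deterministic $c_n\to0$, the process
\[
\Phi_k^*\prod_{j>k}(1+C\alpha_j^2)+c_n\sum_{j>k}\alpha_j^2
\]
is a nonnegative supermartingale with initial value at most $c_n$. The maximal inequality gives $\max_k\Phi_k^*=o_p(1)$.

We may therefore choose $\theta_n\to0$ slowly and add the condition $\|X\|_4\le\theta_n$ to the definition of an active step. With probability tending to one this changes nothing. With $e_n=\theta_n+n^{-1/2}$, every active step now satisfies
\begin{equation}\label{small}
\|X\|+\frac{\|G\|}{\sqrt n}\le Ce_n,\qquad \|V\|_F\le Ce_n,\qquad \Var|w|^2\le Ce_n^2,\qquad v=1+f+o(1).
\end{equation}

\subsection{Stage II: Trace, Frobenius Norm and Diagonal}

Call an increment \emph{negligible} if, on active good steps, it is the sum of two terms of the following kinds:
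\begin{itemize}
\item a martingale difference, defined at all active steps, with conditional variance $o(\alpha^2)$;
\item a term whose expected absolute value on the good event is $o(\alpha^2)$.
\end{itemize}
By the inequalities of Doob and Markov, the partial sums of negligible increments are uniformly $o_p(1)$.

\textit{Trace.} On a good step, \eqref{step} and $|\alpha||w|^2\le b_n$ give
\begin{align*}
\tr\Delta=\alpha^2vr&+\big[\alpha(|w|^2-v)+\alpha^2vq\big]\\
&+\alpha^2(q+r)(|w|^2-v)+O\big(|\alpha|^3|w|^2+b_n\beta^2+\alpha^2e_n\big).
\end{align*}
By \eqref{basic} and \eqref{small}, the bracket is of the first kind and the second line is of the second kind. Thus $|\tr X_k|\le C\sum_{j\le k}\alpha_j^2|\tr X_{j-1}|+o_p(1)$. The discrete Gronwall inequality gives $\max_k|\tr X_k|=o_p(1)$.

\textit{Frobenius norm.} The increment of $f$ is $2\alpha\tr XY+2\tr XR+\|\Delta\|_F^2$. The first term is negligible because $\Var\tr XY\le C\|\tilde GX\tilde G\|_F^2/n^2\le Ce_n^4$. The second is negligible because $|\tr XR|\le e_n\|R\|_1$. For the third,
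\[
\|\Delta\|_F=|\alpha|\big((1+O(b_n))|w|^2+O(e_n)\big),\qquad \E\big||w|^4-v^2\big|\le Ce_n .
\]
Consequently $f_k=\|X_k\|_F^2$ satisfies
\[
f_k=\sum_{j\le k}\alpha_j^2(1+f_{j-1})^2+o_p(1).
\]
The sequence $\kappa_k/(1-\kappa_k)$ satisfies the same relation with error $O(\eta^2)$. Both sequences are bounded before each active step, so Gronwall's inequality shows that their difference is uniformly $o_p(1)$.

\textit{Diagonal.} We have $\E\sum_iw_i^4\le C\sum_iV_{ii}^2\le Ce_n^2$. Hence $\E\|\diag Y\|_F^2\le Ce_n^2$. On a good step,
\[
\|\diag R\|_F\le2|\alpha\beta|\Big(\sum_iw_i^4\Big)^{1/2}+C\alpha^2e_n .
\]
So $\diag\Delta$ is negligible in Frobenius norm. This proves \eqref{bounds} and the eigenvalue counts.

\subsection{Stage III: Increments}

Let $\Omega$ be the event that \eqref{bounds} holds at all times and $|\beta|\le1/2$ at all steps. Multiply the $j$th increment by the predictable indicator that these conditions hold up to time $j-1$. This does not alter any sum on $\Omega$, and it makes \eqref{basic} available at every step. By orthogonality, $\sum_{j>k}\alpha_jY_j$ has $L^2$ norm at most $C\sqrt{\kappa_p-\kappa_k}$. The terms $R_j$ contribute at most $C(\kappa_p-\kappa_k)$ in $L^1$ on $\Omega$. This is \eqref{incr}.

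For \eqref{lin}, observe that $w-z/\sqrt n=\tilde Xz$, where $\tilde X=(\tilde G-I)/\sqrt n$ satisfies
\[
\|\tilde X\|_F\le\|X\|_F+C|\alpha|\le C(\sqrt\theta+\sqrt{\kappa_p}).
\]
By Lemma~\ref{L1},
\[
\E\|ww^T-zz^T/n\|_1^2\le\E\big[|\tilde Xz|^2(|w|+|z|/\sqrt n)^2\big]\le C(\theta+\kappa_p).
\]
Now repeat the preceding argument with $Y$ replaced by the centered matrix $Y-(zz^T-I)/n$. \qed

\section{Spikes without Close Neighbors}\label{S5}

In this section $F$ consists of all indices other than $\nu$. Write $z=z_\nu$, $G=(x_F-B_F)^{-1}$ and $X=(G-I)/\sqrt n$. Proposition~\ref{P1} applies with some $\theta_n\to0$, so $\|G\|/\sqrt n=o_p(1)$. For every bounded sequence $u$, \eqref{inertia} and \eqref{shift} show that, with probability tending to one,
\begin{equation}\label{scalar}
\xi_\nu\le\psi+u\quad\Longleftrightarrow\quad \frac{|z|^2-n}{\sqrt n}+z^TXz\le u\,\frac{z^TG\,G(u)z}n .
\end{equation}
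It suffices to argue along subsequences on which $\kappa$ and $\delta_\nu$ converge.

\subsection{Proof of Theorem~\ref{T2}}

Suppose first that $\kappa$ has a positive limit. Lemma~\ref{L2} with $J=\{\nu\}$ shows that $(\xi_\nu-\psi)/(1-\kappa)$ is asymptotically centered normal with variance $\delta_\nu+2\kappa/(1-\kappa)$. By Lyapunov's theorem the same is true of $\Xi$, and the first claim follows.

Suppose next that $\kappa\to0$. Then \eqref{lin} gives $\|X-X^{\rm lin}\|_*=o_p(\sqrt\kappa)$. Since $z$ is independent of these matrices, Lemma~\ref{L1} yields
\[
z^TXz=\frac{|z|^2}n\sum_{k\ne\nu}\alpha_k(h_k^2-1)+o_p(\sqrt\kappa),\qquad h_k=\frac{z^Tz_k}{|z|},
\]
and also $z^TG\,G(u)z/n=1+o_p(1)$.

We have $|z|^2/n\to1$ and $\max_i|z_{\nu i}|/|z|\to0$ in probability. Given $z$, the variables $h_k$ are independent with $\E h_k^2=1$. They are asymptotically standard normal by Lindeberg's theorem, uniformly in $k$, and their fourth powers are uniformly integrable by Lemma~\ref{L1}. We can therefore couple each $h_k$ with a standard normal $g_k$, independently over $k$ given $z$, so that
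\[
\max_k\E\big[(h_k^2-g_k^2)^2\mid z\big]\xrightarrow{p}0 .
\]
The $g_k$ are then independent of $z$. The differences $h_k^2-g_k^2$ are conditionally independent and centered, so $\sum\alpha_k(h_k^2-g_k^2)=o_p(\sqrt\kappa)$.

The term $(|z|^2-n)/\sqrt n$ vanishes if $\delta_\nu=0$. Otherwise, after division by $\sqrt{\delta_\nu}$, it is asymptotically standard normal by $A3$. Hence, after division by $\rho$, the left side of the inequality in \eqref{scalar} is at vanishing L\'evy distance from
\[
P=\frac1\rho\Big(\sqrt{\delta_\nu}\,g_0+\sum_{k\ne\nu}\alpha_k(g_k^2-1)\Big).
\]
This quadratic polynomial is centered and has variance between one and two. By \eqref{CW}, the distribution functions of such polynomials are equicontinuous. Taking $u=\rho y$ in \eqref{scalar} gives
\[
\P(\xi_\nu\le\psi+\rho y)-\P(P\le y)\to0
\]
for every bounded sequence $y$. Monotonicity extends this to all sequences $y$, which proves \eqref{chaos}. Since $(1-\kappa)\Xi/\rho-P\to0$ in $L^2$, the first claim follows as well.

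Finally, $\Xi/\rho$ has variance bounded above and below, and bounded moments of every order. If $\max|\alpha_k|/\rho\to0$, it is asymptotically normal by Lyapunov's theorem. Conversely, if some affine normalization of it converges to $N(0,1)$, then so does its standardization, and its fourth cumulant
\[
\frac{48}{(1-\kappa)^2\rho^4}\sum_{k\ne\nu}\alpha_k^4
\]
must tend to zero. \qed

\subsection{Proof of Theorem~\ref{T3}}

By Theorem~\ref{T2}, $\hat u:=\xi_\nu-\psi=O_p(\rho)$. We also have
\begin{equation}\label{tsmall}
\tr X=o_p(\rho),\qquad \|X\|_F=O_p(\rho).
\end{equation}
If $\kappa$ has a positive limit, this follows from \eqref{bounds}. If $\kappa\to0$, it follows from \eqref{lin}, because $\E\|X^{\rm lin}\|_F^2\le C\kappa$ and $\E(\tr X^{\rm lin})^2\le C\kappa/n$.

With probability tending to one, $\hat G=G(\hat u)=(\hat l_\nu-B_F)^{-1}$ exists. Its eigenvalues are those of $G$ multiplied by $1+o_p(1)$, uniformly. The characteristic polynomial of the full Gram matrix is $\det(x-B_F)\varphi(x)$, where $\varphi(x)=1-z^T(x-B_F)^{-1}z/n$. The point $\hat l_\nu$ is a simple zero of $\varphi$. Taking the logarithmic derivative and removing the pole at this zero gives
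\[
\frac{n-1}{\tilde l_\nu}=\tr\hat G+\frac{\varphi''(\hat l_\nu)}{2\varphi'(\hat l_\nu)}=\tr\hat G-\frac{z^T\hat G^3z}{z^T\hat G^2z}.
\]
Substitute $\hat G-I=\sqrt n\,(X-\hat uG\hat G/n)$ to obtain
\[
\frac{n-1}{\sqrt n}\Big(1-\frac1{\tilde l_\nu}\Big)=\hat u\,\frac{\tr G\hat G}n-\tr X+\frac{z^T\hat G^2Xz}{z^T\hat G^2z}-\hat u\,\frac{z^T\hat G^3Gz}{n\,z^T\hat G^2z}.
\]

The first term on the right is $(1+o_p(1))\hat u/(1-\kappa)$, and the second is $o_p(\rho)$. The last is $o_p(\rho)$ because $\|G\hat G\|/n=o_p(1)$. The third is at most $(1+o_p(1))|XGz|/|Gz|$ in absolute value. Here $|Gz|^2/n=(1-\kappa)^{-1}+o_p(1)$, while
\[
|XGz|=O_p(\|X\|_F\|G\|)=o_p(\rho\sqrt n).
\]
It follows that $\sqrt n(\tilde l_\nu-1)=\hat u/(1-\kappa)+o_p(\rho)$. Theorem~\ref{T2} and \eqref{CW} finish the proof. \qed

\subsection{Proof of Corollary~\ref{C1}}

In each case $\kappa\to0$, so \eqref{chaos} applies.

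In $(a)$, its right side is $\chi^2_{N-1}/(l-1)$, and the claim is the CLT for this variable.

In $(b)$, the score in direction $u_k$ is $(\sqrt{l_k-1}\,s_k+g)/\sqrt{l_k}$, with $g$ standard normal. Its square minus one is $(2\sqrt{l_k-1}\,s_kg+g^2-1)/l_k$. Thus $\delta_k=(4l_k-2)/l_k^2$ and $A3$ holds. We have $n\delta_\nu\to4/c_\nu$, and the unit eigenvalues contribute $\chi^2_{N-M}/(l_\nu-1)\to\gamma/c_\nu$. Multiplying \eqref{chaos} by $l_\nu/n$ gives the claim.

In $(c)$, put $a_m=\sqrt n\,\alpha_{\nu+m}=((1+m/\nu)^b-1)^{-1}$. For each fixed $m\ne0$ we have $ba_m/\nu\to1/m$. Moreover, $|a_m|/\nu\le C_b/|m|$ for $-\nu<m\le\nu$, and $\sum_{m>\nu}a_m^2=O(\nu)$. So the convergence holds in $\ell^2$, and $\kappa=O(\nu^2/n)$. The limit law is that of $\sum_{m\ne0}(g_m^2-1)/m$, with independent standard normals indexed by $m$. Its characteristic function is
\[
\prod_{m\ge1}(1+4s^2/m^2)^{-1/2}=(2\pi s/\sinh2\pi s)^{1/2}.\qquad\qed
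\]

\section{Colliding Spikes}\label{S6}

This section proves Theorem~\ref{T1}.

\subsection{Reduction to Two Sample Covariance Models}

For $n'\ge n$, consider the model with $n'$ samples, the same $N$, $\nu$ and row laws, and eigenvalues $l_k'=(1-d_k/\sqrt{n'})^{-1}$. These are positive because $d_k<\sqrt n$. The new model has the same $d_k$ and $\delta_k$ as the original one.

Fix $n$ and let $n'\to\infty$. By the multivariate CLT, its sample covariance matrix $S'$, written in the population eigenbasis, satisfies $\sqrt{n'}(S'-I)\Rightarrow H$. The eigenvalues of $H$ have no atoms, by Lemma~\ref{L3}, so their joint distribution function is approached uniformly. Choose an increasing sequence $n'=n'(n)$ for which the error is at most $1/n$.

It now suffices to prove the following. If two sequences of models satisfy $A1$--$A4$ and share the $d_k$ and $\delta_k$, then for any thresholds $t_k$, possibly depending on $n$, their values of
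\begin{equation}\label{prob}
\P(\xi_k\le t_k\text{ for all }k\in\mathcal I)
\end{equation}
differ by $o(1)$. We may pass to subsequences. Below, $n$ denotes the sample size of whichever model is under consideration.

List the indices as $k_0=\nu,k_1,\dots$ in nondecreasing order of $|d_k|$. Break ties so that every $J_L=\{k_0,\dots,k_{L-1}\}$ is an interval. By $A4$, $d_{k_j}^2\ge j+1-\tau^2$. Hence there is a fixed $L_*\ge2$ such that $\mathcal I$ lies among the first $L_*$ listed indices and
\[
\sum_{j\ge L_*}d_{k_j}^{-2}\le1-\epsilon/2 .
\]

Pass to a subsequence along which $|\mathcal I|$ is constant and, for every fixed $j$ and $L\ge L_*$:
\begin{itemize}
\item $k_j-\nu$ is eventually constant, and $\delta_{k_j}$ converges;
\item $d_{k_j}\to\bar d_j\in[-\infty,\infty]$;
\item $\sum_{j\ge L}d_{k_j}^{-2}$ converges.
\end{itemize}
If $k_j$ does not exist, put $\bar d_j=\infty$. Let $\bar\kappa$ be the limit as $L\to\infty$ of the last limits, and let $\bar L$ be the number of finite $\bar d_j$. All these \emph{limiting data} are common to the two models.

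If $\bar L=1$, then eventually $\mathcal I=\{\nu\}$, and Theorem~\ref{T2} gives the same approximation for both models.

If $2\le\bar L<\infty$, take $J=J_{\bar L}$ and let $F$ be its complement. Lemma~\ref{L2} gives the joint limit of $\cS_{J,F}(x_F+u/\sqrt n)$ at finitely many values of $u$. Each limiting matrix is almost surely nonsingular by Lemma~\ref{L3}, and is definite with probability close to one when $|u|$ is large. Pass to a subsequence along which each $t_k-\sum_F\alpha_j$ converges in $[-\infty,\infty]$. Then \eqref{inertia} shows that \eqref{prob} has the same limit in both models.

From now on $\bar L=\infty$. Since $\sum_{j\ge L_*}\bar d_j^{-2}<\infty$ and $|\bar d_j|$ is nondecreasing,
\begin{equation}\label{growth}
|\bar d_j|/\sqrt j\to\infty .
\end{equation}
Put $\psi_*=\sum_{j\ge L_*}\alpha_{k_j}$.

\subsection{Tightness}

We show that $\xi_k-\psi_*=O_p(1)$ for $k\in\mathcal I$. Fix $\theta$. Choose a fixed $L_0\ge L_*$ so large that Proposition~\ref{P1} applies to the complement $F$ of $J=J_{L_0}$. We work on its event $\Omega$. Write $x=x_F$, so that $\cN(x;B_F)=\min J-1$. The difference $\sqrt n(x-1)-\psi_*$ is bounded.

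Let $y_1,\dots,y_n$ be the eigenvalues of $(x-B_F)^{-1}/\sqrt n$. They satisfy
\[
\sum_i y_i=\sqrt n+O(1),\qquad \sum_i y_i^2\le C .
\]
The eigenvalues of $B_F$ are $x+u_i/\sqrt n$, where $u_i=-1/y_i$. Fix a large $U$ and distinguish two cases.

If at least $L_0$ of the $u_i$ lie in $(0,3U]$, then \eqref{inertia}, or interlacing, shows that at most $\min J-1$ sample eigenvalues exceed $x+3U/\sqrt n$.

Otherwise choose $u\in[U,2U]$, depending only on $B_F$, at distance at least $U/(2L_0)$ from all the $u_i$ in $(0,3U]$. Then $|1+uy_i|\ge1/(6L_0)$ for every $i$. So the resolvent $G(u)$ at $x+u/\sqrt n$ has $\|G(u)\|_F^2\le CL_0^2n$. Moreover,
\[
\frac{\tr G(u)-n}{\sqrt n}=O(1)-\sum_i\frac{uy_i^2}{1+uy_i}.
\]
Fewer than $L_0$ terms of this sum are negative. Each of them equals $y_i-y_i/(1+uy_i)=O(L_0)$.

The $y_i$ with $|y_i|\le1/(4U)$ add up to $\sqrt n-O(U)$. By the Cauchy--Schwarz inequality, their squares add up to at least $1/2$ for large $n$. They therefore contribute at least $U/3$ to the sum, and
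\[
\frac{\tr G(u)-n}{\sqrt n}\le CL_0^2-\frac U3 .
\]
Given $B_F$, the matrix $\cS_{J,F}(x+u/\sqrt n)$ has mean $D_J+n^{-1/2}(\tr G(u)-n)I$. Its entries have variance at most $CL_0^2$, and $D_J$ is bounded. If $U$ is large in terms of $L_0$, $\theta$ and the limiting data, this matrix is negative definite with probability at least $1-\theta$. By \eqref{inertia}, at most $\min J-1$ sample eigenvalues then exceed $x+u/\sqrt n$.

In both cases $\hat l_k\le x+3U/\sqrt n$ for all $k\in J$, outside an event of probability at most $2\theta$. For the lower bound, apply the same argument to $[-3U,0)$. Either this interval contains at least $L_0$ of the $u_i$, or the matrix is positive definite with high probability at a suitable $u\in[-2U,-U]$. In both cases at least $\max J$ sample eigenvalues exceed $x-4U/\sqrt n$. This proves tightness.

We may now assume that each $t_k-\psi_*$ converges in $[-\infty,\infty]$. A limit $-\infty$ makes \eqref{prob} tend to zero, and a constraint with limit $+\infty$ can be dropped. So we may assume that all the limits are finite.

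\subsection{Choosing the Starting Point}

Fix $\theta$ and one threshold $t=t_k$, with $t-\psi_*\to\bar u$. We arrange for the moving point of Proposition~\ref{P1} to end exactly at $1+t/\sqrt n$.

For bounded $\omega$ put $\mu=1-\omega/\sqrt n$. Multiplying all population eigenvalues by $\mu$ replaces $\alpha_j$ by $\mu/(\omega-d_j)$. In the original units, the point reached after adding a set $E$ of rows is then
\[
x(E)=1+\frac1{\sqrt n}\Big(\frac\omega\mu+\sum_{j\in E}\frac1{\omega-d_j}\Big).
\]

By \eqref{growth}, we can choose a new fixed $L_0\ge L_*$ such that $Q=|\bar d_{L_0}|$ satisfies
\[
|\bar u|+\sqrt{L_0}+1\le\frac{\epsilon^2Q}{80},\qquad \frac2Q\le\eta .
\]
Here $\eta$ is given by Proposition~\ref{P1} for $\theta$ and $\epsilon/4$. The same $L_0$ can be used for all the thresholds. Let $J=J_{L_0}$, let $F$ be its complement, and put $\phi(\omega)=\sqrt n(x(F)-1)$.

For $|\omega|\le\epsilon Q/20$ and large $n$,
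\[
\sum_{j\in F}(\omega-d_j)^{-2}\le1-\frac\epsilon3,\qquad \phi'(\omega)=\frac1{\mu^2}-\sum_{j\in F}(\omega-d_j)^{-2}\ge\frac\epsilon4 .
\]
Also $|t-\phi(0)|\le|\bar u|+\sqrt{L_0}+o(1)$, by the Cauchy--Schwarz inequality. So $\phi(\omega)=t$ has a unique solution in this interval. The functions $\phi(\omega)-\phi(0)$ converge uniformly there to
\[
\omega(1-\bar\kappa)+\sum_{j\ge L_0}\frac\omega{\bar d_j(\omega-\bar d_j)},
\]
which is strictly increasing. The number $t-\phi(0)$ converges as well. Hence the solution converges to a limit determined by $\bar u$ and the limiting data. From now on $\omega$ is this solution.

Proposition~\ref{P1} applies to the rescaled rows of $F$, listed in any order. For an initial segment $E$ of that order, let $X(E)$ be the corresponding matrix $X_k$. Then
\begin{equation}\label{SE}
\cS(E):=\cS_{J,E}(x(E))=\mu\,\frac{Z_J^TZ_J-nI}{\sqrt n}+\mu Z_J^TX(E)Z_J+D_J-\omega I .
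\end{equation}
Since $|\omega|<|d_j|$ for $j\in F$, on the event $\Omega$ we have $\cN(x(F);B_F)=\min J-1$. Therefore, on $\Omega$,
\begin{equation}\label{event}
\xi_k\le t\quad\Longleftrightarrow\quad n_+(\cS(F))\le k-\min J .
\end{equation}

\subsection{Removing the Intermediate Rows}

Choose $L_n\to\infty$ so slowly that $F_\infty=\{k_j:j\ge L_n\}$ satisfies $\sum_{F_\infty}\alpha_j^2\to\bar\kappa$. Its largest $|\alpha_j|$ tends to zero. For fixed $L\ge L_0+2$, put
\[
E_L=(J_L\setminus J)\cup F_\infty ,
\]
and list $E_L$ first when applying Proposition~\ref{P1}. The remaining rows satisfy
\[
\lim_{n\to\infty}\sum_{j\in F\setminus E_L}\alpha_j^2=\sum_{j\ge L}\bar d_j^{-2}.
\]
The rows $Z_J$ are independent of $X(F)$, $X(E_L)$ and $\Omega$. Thus \eqref{incr}, \eqref{SE} and Lemma~\ref{L1} give
\begin{equation}\label{approx}
\begin{gathered}
\limsup_n\E\big[\|\cS(F)-\cS(E_L)\|;\Omega\big]\le C'\Big(\sum_{j\ge L}\bar d_j^{-2}\Big)^{1/2},\\
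\limsup_n\E\big[\|\cS(E_L)\|;\Omega\big]\le C',
\end{gathered}
\end{equation}
where $C'$ depends on $L_0$ and the limiting data, but not on $L$.

We next identify the limit of $\cS(E_L)$. The difference $\sqrt n(x(E_L)-x_{F_\infty})$ converges to a number determined by $L_0$, $L$, $\bar u$ and the limiting data. By Lemma~\ref{L2}, the $L\times L$ matrix $\cS_{J_L,F_\infty}(x(E_L))$ converges in law to a deterministic diagonal matrix plus the Gaussian matrix of that lemma. The convergence is joint over the thresholds.

By the Woodbury formula, $\cS(E_L)$ is the Schur complement of this $L\times L$ matrix onto $J$. The block being eliminated has size at least two, so its limit is almost surely invertible by Lemma~\ref{L3}. Hence
\[
\cS(E_L)\Rightarrow\cS_L=W^\circ+C_L .
\]
Here $W^\circ$ is the off-diagonal part of the $J\times J$ Gaussian block. Its law does not depend on $L$, and $C_L$ is independent of it. The law of $\cS_L$ is the same for both models.

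By the second bound in \eqref{approx}, there is a constant $A$, independent of $L$, such that $\P(\|C_L\|>A)\le2\theta$. Lemma~\ref{L3} then gives $\zeta>0$, also independent of $L$, such that
\[
\P\big(\cS_L\text{ has an eigenvalue in }[-\zeta,\zeta]\big)\le3\theta .
\]
Use the first bound in \eqref{approx} to choose $L$ so large that $\|\cS(F)-\cS(E_L)\|<\zeta$ outside an event of limiting upper probability at most $2\theta$. Then $\cS(F)$ and $\cS(E_L)$ have the same inertia outside an event of limiting upper probability at most $5\theta$.

Do this for every threshold, with a common $L$. Inertia is continuous at nonsingular matrices, and each $\cS_L$ is almost surely nonsingular. By \eqref{event}, the probability \eqref{prob} is therefore asymptotically within $6|\mathcal I|\theta$ of a number that is the same for both models. Since $\theta$ is arbitrary, Theorem~\ref{T1} follows. \qed

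\section{Auxiliary Lemmas}\label{S7}

\begin{lemma}\label{L1}
Under $A2$ and $A3$, let $z$ be any row and $A$ a deterministic symmetric matrix. Then
\[
\Var(z^TAz)\le C\|A\|_F^2,\qquad \E|Az|^4\le C\|A\|_F^4 .
\]
The variables $(z^TAz-\tr A)^2$ with $\|A\|_F\le1$ are uniformly integrable over $A$, the row and $n$.
\end{lemma}

\begin{lemma}\label{L2}
Assume $A2$ and $A3$. Let $J$ and $F$ be disjoint, with $|J|$ fixed and $\delta_k\to\bar\delta_k$ for $k\in J$. Suppose $\max_F|\alpha_k|\to0$ and $\sum_F\alpha_k^2\to\bar\kappa<1$. If $u_n\to u\in\mathbb R$, then $\cN(x_F+u_n/\sqrt n;B_F)=\#\{k\in F:l_k>1\}$ with probability tending to one, and
\[
\cS_{J,F}\Big(x_F+\frac{u_n}{\sqrt n}\Big)-D_J\Rightarrow\bar W-\frac u{1-\bar\kappa}\,I .
\]
Here $\bar W$ is symmetric with independent centered Gaussian entries, of variance $1/(1-\bar\kappa)$ above the diagonal and $\bar\delta_k+2\bar\kappa/(1-\bar\kappa)$ on it. The convergence is joint over finitely many sequences $u_n$, with the same $\bar W$.
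\end{lemma}

\begin{lemma}\label{L3}
Let $W^\circ$ be a symmetric matrix of fixed size at least two, with zero diagonal and independent nondegenerate Gaussian entries above it. Then $W^\circ+C_0$ is almost surely invertible for every deterministic symmetric $C_0$. Moreover, for every $A<\infty$,
\[
\lim_{\zeta\downarrow0}\ \sup_{\|C_0\|\le A}\P\big(W^\circ+C_0\text{ has an eigenvalue in }[-\zeta,\zeta]\big)=0 .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{L1}}

For a row with fourth moment $1+\delta$, the variance equals $\delta\sum_iA_{ii}^2+2\sum_{i\ne j}A_{ij}^2$. Applying this to $A^2$ gives the second bound.

By $A2$ and $A3$, the fourth powers of the entries are uniformly integrable. Let $z'$ be obtained by truncating the entries at a fixed level and centering them. Then the entries of $z-z'$ have uniformly small $L^4$ norm when the level is large. The centered form of $z'^TAz'$ has bounded fourth moment, by the Hanson--Wright inequality~\cite[Theorem 6.2.1]{Ver}. The terms of $z^TAz-z'^TAz'$ belonging to different unordered pairs of indices are uncorrelated. The variance of this difference is therefore at most $C\|A\|_F^2(\E|z_1-z_1'|^4)^{1/2}$, and uniform integrability follows. \qed

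\subsection{Proof of Lemma~\ref{L2}}

Apply Proposition~\ref{P1} with $\theta_n\to0$, and condition on the rows of $F$ within $\Omega$. Then $X=(G-I)/\sqrt n$ is deterministic and satisfies
\[
\|X\|_4+|\tr X|+\|\diag X\|_F\to0,\qquad \|X\|_F^2\to\bar f:=\frac{\bar\kappa}{1-\bar\kappa}.
\]
The eigenvalue count follows from \eqref{shift}. Also $\|G\,G(u_n)\|_F/n\to0$ and $\tr G\,G(u_n)/n\to1+\bar f$. Hence $Z_J^TG\,G(u_n)Z_J/n\to(1+\bar f)I$ in probability. By \eqref{shift} again, it remains to treat $u_n=0$.

We use the standard martingale proof of the CLT for quadratic forms; compare~\cite{dJ}. Let $\zeta_1,\dots,\zeta_n\in\mathbb R^J$ be the independent vectors $(z_{ki})_{k\in J}$. Fix a symmetric matrix $A$, and put $\varphi(\zeta)=\zeta^TA\zeta-\tr A$. Let $T$ be the strictly lower triangular part of $X$, and let $h_i=\sum_{j<i}T_{ij}\zeta_j$. The diagonal of $X$ contributes $o_p(1)$, so
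\[
\tr A\big(\cS_{J,F}(x_F)-D_J\big)=\sum_{i=1}^n\Big(\frac{\varphi(\zeta_i)}{\sqrt n}+2\zeta_i^TAh_i\Big)+o_p(1).
\]
The summands are martingale differences. Their conditional variances add up to
\[
\Var\varphi(\zeta_1)+4\sum_i|Ah_i|^2+\frac4{\sqrt n}\,\E[\varphi(\zeta_1)\zeta_1]^TA\sum_ih_i .
\]

By \eqref{TT}, $\|T\|_4\to0$. The middle term has mean $4\|A\|_F^2\|T\|_F^2\to2\bar f\|A\|_F^2$ and variance $O(\|T\|_4^4)$. The last term has second moment $O(\|T\|^2)$. The limiting variance is thus
\[
\sum_k(\bar\delta_k+2\bar f)A_{kk}^2+4(1+\bar f)\sum_{k<k'}A_{kk'}^2=\Var\tr A\bar W .
\]
Lindeberg's condition holds for the first part of each summand by uniform integrability. It holds for the second because
\[
\sum_i\E|h_i|^4=O\Big(\sum_i(TT^T)_{ii}^2\Big)=O(\|T\|_4^4).
\]
The martingale CLT and the Cram\'er--Wold theorem complete the proof. \qed

\subsection{Proof of Lemma~\ref{L3}}

The determinant of $W^\circ+C_0$ is a polynomial in the entries of $W^\circ$ whose part of top degree is $\det W^\circ$. This part is not zero, since the matrix with all off-diagonal entries equal to one and zero diagonal is invertible. So the determinant is almost surely nonzero.

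If the second claim failed along $\zeta_i\to0$ and $C_i$, a subsequence of the $C_i$ would converge to some $C_0$. By Weyl's inequality, $W^\circ+C_0$ would then be singular with positive probability. \qed

\appendix
\section{Classical Results}

\textit{Carbery--Wright inequality}~\cite{CW}. If $P$ is a nonconstant polynomial of degree at most two in independent standard normals, then for a universal constant $C$ and all $\zeta>0$,
\begin{equation}\label{CW}\tag{CW}
\sup_t\P\big(|P-t|\le\zeta\sqrt{\Var P}\big)\le C\sqrt\zeta .
\end{equation}

\textit{Triangular truncation} (Macaev's theorem; see~\cite[Chapter III]{GK}). If $T$ is the strictly lower triangular part of a square matrix $X$, then for a universal constant $C$,
\begin{equation}\label{TT}\tag{TT}
\|T\|_4\le C\|X\|_4 .
\end{equation}

\textit{Martingale CLT}~\cite[Corollary 3.1]{HH}. Suppose the conditional variances of a square integrable martingale difference array add up to a quantity converging in probability to a constant $\sigma^2$, and Lindeberg's condition holds. Then the row sums converge in law to $N(0,\sigma^2)$.

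\end{document}
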